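\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{\bf Theorem}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\newtheorem{cor}[thm]{\bf Corollary}
\newtheorem{lem}[thm]{\bf Lemma}
\newtheorem{rem}[thm]{\bf Remark}
\newtheorem{prop}[thm]{\bf Proposition}
\newtheorem{eg}[thm]{\bf Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\dt}{\delta t}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\hxb}{\hat{\mathbf{x}}}
\newcommand{\hub}{\hat{\mathbf{u}}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Qed}{\hfill$\diamond$}
\newcommand{\pfbox}{\hfill\rule{1.5ex}{1.5ex}\par\medskip}

\begin{document}
\title{A Short Reachability Proof for a Corrected Online Control Algorithm for Unknown Nonlinear Systems}
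\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a corrected form of the reachability guarantee of Meng, Shafa, Wei, and Ornik for unknown control-affine systems. As in their work, only Lipschitz bounds and the dynamics at the initial state are known, all velocities lie in the image of the initial input matrix, and the guaranteed control authority exceeds the initial drift. Under one explicit inequality on the parameters, three elementary estimates and one induction show that the algorithm stops within twice the waypoint distance of the target. They also bound the time it takes. The printed guarantee needs two corrections, and we give a counterexample for each: we allow negative interpolation weights, and we exclude large probing amplitudes on long horizons. The original parameter conditions imply our inequality for horizons $T\le(m+1)^2/2$, where $m$ is the number of inputs. They imply it for every horizon if the probing amplitude is below an explicit threshold, or if one sign is reversed. The original one-cycle descent theorem is recovered unchanged.
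\end{abstract}

\section{Introduction}\label{sec:intro}
A controller may have to act before a model of its plant is available, for instance just after the plant has been damaged.

Meng, Shafa, Wei, and Ornik \cite{MSWO} study this problem when the prior information consists of Lipschitz bounds and the dynamics at one state. Their algorithm repeatedly probes the system, fits a local model, and steers toward a waypoint that lies on the line to the target $y$, at distance $r$ from the current state. Their main result is that the state reaches the ball of radius $2r$ about $y$ \cite[Proposition 4.9]{MSWO}. It rests on a descent theorem for a single cycle \cite[Theorem 4.5]{MSWO}.\footnote{We follow the revised version of \cite{MSWO}, whose conditions are written with $\ee_r$, $\ee_n$, and $\ee_\mu$. In an earlier version the reachability statement is Proposition 4.10.}

The argument in \cite{MSWO} is the only one we know of; the sequel \cite{RPC} refers back to it. It draws on the guaranteed velocity theorem of Shafa and Ornik \cite{SO}, which is proved by perturbing singular values. It also draws on three error estimates for myopic control by Ornik \emph{et al.} \cite{OCIT}, and it treats the first cycle by a separate expansion.

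We use none of these results. The proof becomes shorter for three reasons.
\begin{enumerate}
\item Descent concerns one inner product, so no prescribed velocity has to be realized. One explicit input, computed from the known initial matrix, gives the required bound at every state.
\item The learned minimizer only has to be compared with that input. The drift cancels in the comparison, leaving the error of a finite-difference matrix.
\item One induction on the waypoints covers initialization, confinement, progress, and stopping.
\end{enumerate}

We do not prove the reachability statement literally as printed, because it is false in two respects. First, \cite{MSWO} and \cite{RPC} minimize over convex combinations of the probing inputs. We use affine combinations, as does the method of \cite{OCIT} from which their error bound is taken. Second, on long horizons the printed conditions admit probing amplitudes that are too large. Corollary~\ref{cor:original} gives three alternative provisos that exclude this, one of which holds whenever $T\le2$. The class of systems, the targets, and the accuracy $2r$ are all retained.

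The algorithm and its waypoint geometry are due to \cite{MSWO}, and our Lemma~\ref{lem:cycle} shortens an expansion used there. Lemma~\ref{lem:aim} is a support-function form of \cite[Theorem 1]{SO}. The input appearing in it is classical: it is the extremal aiming rule of Krasovskii and Subbotin \cite{KS}, and the unit-vector feedback of Gutman \cite{Gutman}. Serkov \cite{Serkov} combines extremal aiming with test inputs. Padmanabhan and Ornik \cite{PO} also steer with the input matrix frozen at the initial state, using a different law and different hypotheses.

Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:proxy} introduces the comparison input. Section~\ref{sec:control} states the algorithm and its guarantee. Section~\ref{sec:case} contains a parameter choice for a quadrotor and the two counterexamples. The proofs are in the appendices.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm and $\mathcal{B}^d(x;r)$ for the closed ball in $\R^d$ with center $x$ and radius $r$. A matrix $A$ has operator norm $\|A\|$, pseudoinverse $A^\dagger$, and image $\operatorname{Im}(A)$. The standard basis of $\R^m$ is $\mathbf e_1,\dots,\mathbf e_m$. At switching times, derivatives are taken from the right.

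\section{Preliminaries}\label{sec:pre}
With inputs in $\uu=\mathcal{B}^m(0;1)$ and states in $\R^d$, consider
\begin{equation}\label{E:sys}
\dot\xb(t)=f(\xb(t))+G(\xb(t))\ub(t),\qquad \xb(0)=0,
\end{equation}
where $f$ and $G$ have Lipschitz bounds $L_f$ and $L_G$. Put $v_x(u):=f(x)+G(x)u$, $G_0:=G(0)$, and $E:=\operatorname{Im}(G_0)$. We make two hypotheses throughout.

(H1) $f(x)\in E$ and $\operatorname{Im}(G(x))\subseteq E$ for every $x$.

(H2) $L_f$, $L_G$, $f(0)$, and $G_0\ne0$ are known.

The factorization $f=Bh$, $G=BH$ with $H(0)$ invertible, assumed in \cite{MSWO}, implies (H1). Under (H1) every trajectory stays in $E$. Set
\[
a:=f(0),\qquad b:=\|G_0^\dagger\|^{-1},\qquad c:=L_f+L_G>0,
\]
and $\B:=\mathcal{B}^d(0;b/c)$. Let $M$ bound both $|f|$ and $\|G\|$ on $\B$. The known number $\max\{|a|,\|G_0\|\}+b$ is one such bound. Then $|a|\le M$ and $b\le M$, and for $u\in\uu$,
\begin{equation}\label{E:basic}
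\begin{aligned}
|v_x(u)-v_{x'}(u)|&\le c|x-x'| &&(x,x'\in\R^d),\\
|v_x(u)|&\le 2M &&(x\in\B).
\end{aligned}
\end{equation}

\section{The Proxy System and a Guaranteed Direction}\label{sec:proxy}
In this section, we recall how the targets of \cite{MSWO} arise and state the inequality behind our proof. It is proved in Appendix~\ref{app:proxy}.

\subsection{The Proxy System}
The proxy system of \cite{SO} is defined on $\B$ by
\begin{equation}\label{E:proxy}
\dot{\hxb}=a+(b-c|\hxb|)\hub,\qquad \hxb(0)=0,
\end{equation}
with $\hub(t)\in E$ and $|\hub(t)|\le1$. Its trajectories lie in $E$ and have speed at most $2M$. Let $Y_t$ be the set of its states at time $t$ under constant inputs of norm one, and let $\rho(t):=\sup_{x\in Y_t}|x|$. The targets in \cite{MSWO} are the points of $Y_T$ for a given horizon $T$. We use only that such a target $y$ satisfies $y\in E$ and $|y|\le\rho(T)$.

\subsection{A Comparison Input}
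For $p\in E\setminus\{0\}$, let $\mu(p):=-G_0^\top p/|G_0^\top p|\in\uu$, and let $\mu(0):=0$.

\begin{lem}\label{lem:aim}
The map $\mu$ is well defined, and for all $p\in E$ and $x\in\R^d$,
\[
\ip{p}{v_x(\mu(p))-a}\le-(b-c|x|)\,|p|.
\]
\Qed
\end{lem}

\section{Control Synthesis}\label{sec:control}
We now describe the algorithm, state its guarantee, and compare our condition with those of \cite{MSWO}. The proofs are in Appendix~\ref{app:control}.

\subsection{Learning the Input Matrix}
Fix $\dt>0$ and $\epsilon\in(0,1)$. Put $\tau:=(m+1)\dt$, $\tau_n:=n\tau$, and $x_n:=\xb(\tau_n)$. Cycle $n$ is the interval $[\tau_n,\tau_{n+1})$. During it the inputs
\begin{equation}\label{E:probe}
u_{n,0},\qquad u_{n,j}:=u_{n,0}+\epsilon\sigma_{n,j}\mathbf e_j\quad(1\le j\le m)
\end{equation}
are held in turn, each for time $\dt$. The signs $\sigma_{n,j}\in\{\pm1\}$ are arbitrary.

Let $w_{n,j}$ be the displacement observed under $u_{n,j}$, divided by $\dt$. The learned model $\tilde v_{n+1}$ is the affine map with $\tilde v_{n+1}(u_{n,j})=w_{n,j}$ for $0\le j\le m$. Its linear part $\tilde G_{n+1}$ has columns
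\begin{equation}\label{E:columns}
\tilde G_{n+1}\mathbf e_j=\sigma_{n,j}(w_{n,j}-w_{n,0})/\epsilon .
\end{equation}

\begin{lem}\label{lem:learn}
If the inputs of cycle $n-1$ lie in $\uu$ and its states lie in $\B$, then
\[
\|\tilde G_n-G(x_n)\|\le\eta:=4\sqrt m\,cM\tau/\epsilon .
\]
\Qed
\end{lem}

\subsection{Descent Within a Cycle}
The next estimate carries an inequality at time $\tau_n$ through the cycle.

\begin{lem}\label{lem:cycle}
Let $|x_n-z|=r$ and $u\in\uu$. Suppose that $\xb(t)\in\B$, $|\dot\xb(t)|\le2M$, and $|\ub(t)-u|\le\epsilon'$ on cycle $n$. Then, on that cycle,
\begin{align*}
\tfrac12\tfrac{d}{dt}|\xb-z|^2\le{}&\ip{x_n-z}{v_{x_n}(u)}\\
&+r(2cM\tau+\epsilon'M)+4M^2\tau .
\end{align*}
\Qed
\end{lem}

\subsection{The Algorithm and Its Guarantee}
\begin{algorithm}[H]
\caption{Control synthesis of \cite{MSWO}, with real weights}\label{alg}
\begin{algorithmic}[1]
\Require $y\in E\setminus\{0\}$, $r$, $\dt$, $\epsilon$, and $u_{0,0}$ with $|u_{0,0}|\le1-\epsilon$.
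\State $n:=0$, $\nu:=y/|y|$, $s_0:=0$, $z_0:=0$.
\Repeat
\State Run cycle $n$ with the inputs \eqref{E:probe}; set $n:=n+1$.
\State Let $s_n$ be the larger root of $|x_n-s\nu|=r$; set $z_n:=s_n\nu$.
\State Choose $u_n^\star\in\operatorname{argmin}_{u\in\uu}\ip{x_n-z_n}{\tilde v_n(u)}$.
\State $u_{n,0}:=(1-\epsilon)u_n^\star$.
\Until $|z_n-y|<r$.
\end{algorithmic}
\end{algorithm}

\begin{rem}\label{rem:weights}
Every $u\in\uu$ has the form $\sum_j\lambda_ju_{n-1,j}$ with real weights of sum one, and then $\tilde v_n(u)=\sum_j\lambda_jw_{n-1,j}$. Thus line 5 is the rule of \cite{MSWO} with the constraint $\lambda_j\ge0$ replaced by $u\in\uu$, which is the rule of \cite{OCIT}. Example~\ref{eg:weights} shows that the guarantee fails with $\lambda_j\ge0$. The first input of \cite{MSWO}, namely $(1-\epsilon)bG_0^\dagger\nu$, is one of those allowed here. \Qed
\end{rem}

\begin{thm}\label{thm:main}
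Assume (H1) and (H2). Let $y\in E$ and $0<r\le|y|$, and suppose that
\begin{equation}\label{E:kappa}
\begin{split}
\kappa:={}&b-c|y|-|a|-2\eta\\
&-2cM\tau-2\epsilon M-4M^2\tau/r>0 .
\end{split}
\end{equation}
Then Algorithm~\ref{alg} is well defined, uses inputs in $\uu$, and stops after a finite number $N$ of cycles, with
\[
|x_N-y|<2r,\qquad \tau_N<|y|/\kappa .
\]
Moreover, on each cycle $n$ with $1\le n<N$,
\begin{equation}\label{E:descent}
\tfrac{d}{dt}|\xb-z_n|^2\le-2r\kappa .
\end{equation}
\Qed
\end{thm}

If $|a|+c|y|<b$, then \eqref{E:kappa} can be met for any $r\in(0,|y|]$ by taking first $\epsilon$ and then $\dt$ small. If $|y|<r$, the initial state already lies in $\mathcal{B}^d(y;2r)$.

\subsection{Recovering the Original Statements}
In this subsection, $M$ is the least bound for $|f|$ and $\|G\|$ on $\B$, as in \cite{MSWO}. With $L_0=\max\{L_f,L_G\}$, the constants of that paper are
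\begin{gather*}
C=\|G_0\|/b,\quad C_0=M(m+1),\quad C_1=M(m+1)^2,\\
C_2=2ML_0(m+1)^2,\quad C_3=ML_0(m+1)^3,\\
C_4=(M+1)(L_0+1)(m+1)^3,\\
\ee_r=C_2\dt+\epsilon M,\qquad \ee_n=2MC_1\dt+C_1\ee_r,\\
\ee_\mu=3L_dC_4(1+4m^{3/2}/\epsilon)\dt+L_dC_0\dt/2 .
\end{gather*}
Here $L_d$ is the Lipschitz constant on $\B$ of the squared distance to a waypoint, so $2b/c\le L_d\le4b/c$. Write $\rho=\rho(T)$ and $\gamma=b-c\rho-|a|$. In \cite{MSWO}, one takes $r=\rho(k\tau)$ for a parameter $k$ and requires
\begin{gather}
\epsilon>\frac{C_3}{C}\dt,\quad \frac{2kb\tau}{b-c\rho}<T,\quad k>\frac{Cb+|a|}{b-c\rho},\label{E:S1}\\
\ee_n+\ee_\mu\le r(\gamma-\ee_r+\epsilon M).\label{E:S2}
\end{gather}
The following is the corrected form of \cite[Proposition 4.9]{MSWO}.

\begin{cor}\label{cor:original}
Let $y\in Y_T$ and $r=\rho(k\tau)$. Assume \eqref{E:S1}, \eqref{E:S2}, and at least one of the following:
\begin{enumerate}
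\item[(a)] $T\le(m+1)^2/2$;
\item[(b)] $\epsilon\le\gamma/(4M)$;
\item[(c)] \eqref{E:S2} holds with its last term $+\epsilon M$ changed to $-\epsilon M$.
\end{enumerate}
Then either $|y|<r$ or \eqref{E:kappa} holds. In both cases the trajectory under Algorithm~\ref{alg} meets $\mathcal{B}^d(y;2r)$. \Qed
\end{cor}

By Example~\ref{eg:horizon}, the conclusion can fail when none of (a)--(c) holds. The descent theorem \cite[Theorem 4.5]{MSWO} concerns $a=0$ and an input chosen from the true dynamics. It needs no correction.

\begin{cor}\label{cor:descent}
Let $a=0$, $z_n\in E$, $|x_n-z_n|=r$, and $\ee_n\le r(b-c|x_n|-\ee_r)$. Some $u\in\uu$ satisfies
\[
\ip{x_n-z_n}{v_{x_n}(u)}\le-r(b-c|x_n|).
\]
For any such $u$, the inputs \eqref{E:probe} with $u_{n,0}=u$ give $\frac{d}{dt}|\xb-z_n|^2<0$ throughout cycle $n$. \Qed
\end{cor}

\subsection{Control Without Learning}
Since $\mu$ is known in advance, it can itself serve as a feedback. The extremal aiming argument of \cite{KS} then applies to every proxy trajectory, whatever the size of $a$. The resulting controller differs from Algorithm~\ref{alg} and from the large-drift algorithm of \cite[Appendix D]{MSWO}, which we do not analyze.

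\begin{prop}\label{prop:free}
Assume (H1) and (H2). Let $\hxb:[0,T]\to\B$ solve \eqref{E:proxy}, and hold the input $\mu(x_n-\hxb(\tau_n))$ on each $[\tau_n,\tau_{n+1})$. Then $|\xb(t)-\hxb(t)|\le4Me^{2cT}\sqrt{2T\tau}$ for all $t\in[0,T]$. \Qed
\end{prop}

\section{Case Study}\label{sec:case}
\subsection{Parameters for a Quadrotor}
The quadrotor example of \cite{MSWO} has $m=2$, $G_0=bI$ with $b\approx111.11$, $|a|<15.8$, $L_f=L_G=1$, and $T=0.25$. These data allow $M=167$ and give
\[
\rho\le(|a|+b)(1-e^{-cT})/c<25 .
\]
Take $r=0.18$, the smallest radius used there, with $\epsilon=0.02$ and $\dt=10^{-5}$. For $|y|\le25$,
\[
\kappa>45.3-5.7-0.1-6.7-18.6>14,
\]
so Theorem~\ref{thm:main} applies to every target with $r\le|y|\le25$. Condition \eqref{E:S2} rejects these parameters: its left side exceeds $9b^2\epsilon>2000$, while its right side is below $rb<21$.

\subsection{Why the Corrections Are Needed}
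Let $d=m=2$ and $\nu=(1,1)^\top/\sqrt2$, and consider
\[
\dot\xb=-0.8\,\nu+\ub .
\]
Here $b=M=1$. Given $T$, use the valid bounds $L_f=L_G=0.005/T$, and choose $k$ so that $k\tau=0.01T$. Put $g(t)=(1-e^{-ct})/c$, which lies in $[0.99t,t]$ for $0\le t\le T$.

The proxy moves farthest under $\hub\equiv-\nu$, so $\rho(t)=1.8g(t)$. The input $\hub\equiv\nu$ gives the target $y=0.2g(T)\nu\in Y_T$. Hence
\[
\gamma>0.18,\qquad r\gamma>0.003T,\qquad |y|-2r>0.16T .
\]
As $\dt\to0$ with $T$ and $\epsilon$ fixed, \eqref{E:S1} eventually holds, and the two sides of \eqref{E:S2} tend to $9\epsilon$ and $r\gamma$. The conditions of \cite{MSWO} therefore hold for small $\dt$ whenever $9\epsilon\le0.003T$. Reaching $\mathcal{B}^2(y;2r)$ requires $\ip{\nu}{\xb}>0.16T$. Both examples below work for every choice of the signs $\sigma_{n,j}$.

\begin{eg}\label{eg:weights}
Take $T=1$ and $\epsilon=10^{-4}$, so that (a) and (b) also hold, and restrict the weights to be nonnegative. Let $S_n$ be the sum of the coordinates of $u_{n,0}$. Then $S_{n+1}\le(1-\epsilon)(S_n+\epsilon)$, whence $S_{n+1}-1\le(1-\epsilon)(S_n-1)$. As $S_0\le2$, we get $S_n\le1+(1-\epsilon)^n$. On cycle $n$,
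\[
\ip{\nu}{\dot\xb}\le-0.8+(S_n+\epsilon)/\sqrt2\le(1-\epsilon)^n .
\]
Thus $\ip{\nu}{\xb}\le\tau/\epsilon$ for as long as the algorithm runs. For small $\dt$, the ball is never reached. \Qed
\end{eg}

\begin{eg}\label{eg:horizon}
Take $T=10^4$ and $\epsilon=0.9$, with either real or nonnegative weights. Since $|u_{n,0}|\le0.1$,
\[
\ip{\nu}{\dot\xb}\le-0.8+0.1+0.9/\sqrt2<0
\]
at all times. Again the ball is never reached. \Qed
\end{eg}

\section{Conclusion}
With real weights and condition \eqref{E:kappa}, the guarantee of \cite{MSWO} follows from comparing the learned input with one input that is known in advance. The same comparison bounds the arrival time. Under (H1) and (H2), it also shows that proxy trajectories can be followed without learning. A natural next question is how far outside the proxy's reachable set a learned model can certify progress.

\appendices
\section{Proofs in Section \ref{sec:proxy}}\label{app:proxy}

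\noindent\textbf{Proof of Lemma \ref{lem:aim}:}
Let $p\ne0$. The matrix $G_0G_0^\dagger$ is the orthogonal projector onto $E$, so $p=(G_0^\dagger)^\top G_0^\top p$ and $|G_0^\top p|\ge b|p|>0$. At $x=0$, the inner product in the lemma equals $-|G_0^\top p|$. By \eqref{E:basic}, moving from $0$ to $x$ adds at most $c|x||p|$. \pfbox

\section{Proofs in Section \ref{sec:control}}\label{app:control}

\noindent\textbf{Proof of Lemma \ref{lem:learn}:}
On cycle $n-1$ we have $|\xb(t)-x_n|\le2M\tau$. The vector $w_{n-1,j}$ is a time average of $v_{\xb(t)}(u_{n-1,j})$, so by \eqref{E:basic} it is within $2cM\tau$ of $v_{x_n}(u_{n-1,j})$. By \eqref{E:columns}, each of the $m$ columns of $\tilde G_n-G(x_n)$ has norm at most $4cM\tau/\epsilon$. The operator norm is at most $\sqrt m$ times this. \pfbox

\noindent\textbf{Proof of Lemma \ref{lem:cycle}:}
With $p=x_n-z$,
\begin{align*}
\ip{\xb-z}{\dot\xb}={}&\ip{p}{v_{x_n}(u)}+\ip{p}{\dot\xb-v_{x_n}(u)}\\
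&+\ip{\xb-x_n}{\dot\xb}.
\end{align*}
Since $|\xb-x_n|\le2M\tau$, the last term is at most $4M^2\tau$. The vector $\dot\xb-v_{x_n}(u)=v_{\xb}(u)-v_{x_n}(u)+G(\xb)(\ub-u)$ has norm at most $2cM\tau+\epsilon'M$. \pfbox

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
All inputs have norm at most $(1-\epsilon)+\epsilon=1$. From \eqref{E:kappa} and $b\le M$ we read off
\[
\kappa\le M,\qquad 4M\tau\le r,\qquad |y|+2M\tau<b/c .
\]
The speed in $\B$ is at most $2M$, so a cycle that starts with $|x_n|\le|y|$ stays in $\B$. We show by induction that every executed cycle $n$ stays in $\B$ and satisfies
\begin{equation}\label{E:ind}
n\kappa\tau\le s_n\le|y|-r,\qquad |x_{n+1}-z_n|\le r-\kappa\tau .
\end{equation}
For $n=0$, this holds because $s_0=0$ and $|x_1|\le2M\tau\le r-\kappa\tau$.

Assume the claim for $n-1$. The ball $\mathcal{B}^d(x_n;r)$ has $z_{n-1}$ in its interior and contains $z_{n-1}+\kappa\tau\nu$. It therefore cuts a chord from the line $\R\nu$, whose forward end $z_n$ satisfies
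\[
s_{n-1}+\kappa\tau\le s_n<s_{n-1}+2r\le|y|+r .
\]
If $s_n>|y|-r$, then $|z_n-y|<r$, and the algorithm stops with $|x_n-y|<2r$.

Otherwise the first part of \eqref{E:ind} holds. Also $|x_n|\le s_n+r\le|y|$, so cycle $n$ stays in $\B$. Let $p=x_n-z_n\in E$ and $h=u_n^\star-\mu(p)$, so that $|p|=r$ and $|h|\le2$. Minimality of $u_n^\star$ gives $\ip{p}{\tilde G_nh}\le0$. Hence $\ip{p}{G(x_n)h}\le2r\eta$ by Lemma~\ref{lem:learn}. Adding the inequality of Lemma~\ref{lem:aim} yields
\[
\ip{p}{v_{x_n}(u_n^\star)}\le-r(b-c|y|-|a|-2\eta).
\]
Every input of the cycle is within $2\epsilon$ of $u_n^\star$, so Lemma~\ref{lem:cycle} gives \eqref{E:descent}. Integrating,
\[
|x_{n+1}-z_n|^2\le r^2-2r\kappa\tau\le(r-\kappa\tau)^2,
\]
which completes the induction.

By \eqref{E:ind}, only finitely many cycles are executed. Applied to the last one, $n=N-1$, it gives $\kappa\tau_N\le|y|-r+\kappa\tau<|y|$. \pfbox

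\noindent\textbf{Proof of Corollary \ref{cor:original}:}
Let $r\le|y|$. Condition \eqref{E:S2} forces $\gamma>0$, so $r\le|y|\le\rho<b/c$ and $L_d\ge2r$. From $m+1\ge2$ and $c\le2L_0$ we obtain
\begin{gather}
2cM\tau\le C_2\dt,\qquad 4M^2\tau\le2MC_1\dt,\label{E:cmp1}\\
\ee_\mu>6L_d\eta\ge\max\{12r\eta,\;48bM\tau/\epsilon\}.\label{E:cmp2}
\end{gather}
Written out, \eqref{E:S2} says
\[
r\gamma\ge rC_2\dt+2MC_1\dt+C_1\ee_r+\ee_\mu .
\]
Comparing term by term with \eqref{E:kappa} gives
\begin{equation}\label{E:cmp3}
r\kappa>(C_1-2r)\epsilon M .
\end{equation}
In case (a), \eqref{E:S1} gives $2k\tau<T$, so $2r\le4Mk\tau<2MT\le C_1$ and $\kappa>0$. In case (c), the right side of \eqref{E:cmp3} increases by $2r\epsilon M$, so again $\kappa>0$.

In case (b), combine $\ee_\mu\le r\gamma$ with \eqref{E:cmp2}. This gives $\eta<\gamma/12$ and, as $4\epsilon M\le b$, also $4M^2\tau\le bM\tau/\epsilon<r\gamma/48$. Since $2cM\tau\le\eta/2$,
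\[
\kappa\ge\gamma\left(1-\tfrac16-\tfrac1{24}-\tfrac12-\tfrac1{48}\right)>0 .
\]
Theorem~\ref{thm:main} now applies. \pfbox

\noindent\textbf{Proof of Corollary \ref{cor:descent}:}
By Lemma~\ref{lem:aim}, $u=\mu(x_n-z_n)$ has the stated property. Now take any such $u$. The probing inputs may have norm up to $1+\epsilon$, so we first check the speed bound.

The hypothesis gives $c|x_n|+C_2\dt<b-\epsilon M$. Until the state leaves $\B$, its speed is at most $3M$, and since $a=0$,
\[
|f(\xb)|\le L_f(|x_n|+3M\tau)\le c|x_n|+C_2\dt<b-\epsilon M .
\]
So in fact $|\dot\xb|\le b-\epsilon M+(1+\epsilon)M\le2M$. By \eqref{E:cmp1}, which needs no hypothesis, $|x_n|+2M\tau<b/c$, and the cycle stays in $\B$. Lemma~\ref{lem:cycle} with $\epsilon'=\epsilon$ and \eqref{E:cmp1} give
\begin{align*}
\tfrac12\tfrac{d}{dt}|\xb-z_n|^2&\le-r(b-c|x_n|-\ee_r)+2MC_1\dt\\
&\le-C_1\ee_r<0 .
\end{align*}
\pfbox

\noindent\textbf{Proof of Proposition \ref{prop:free}:}
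Let $p=\xb-\hxb\in E$ and $p_n=p(\tau_n)$. Since $|\dot\xb|\le2M+c|\xb|$, Gronwall's inequality gives $|\dot\xb|\le2Me^{cT}$. Thus $|\dot p|\le W:=4Me^{cT}$. For almost every $t\le T$ in $[\tau_n,\tau_{n+1})$, Lemma~\ref{lem:aim} and \eqref{E:proxy} give
\[
\ip{p_n}{\dot p}\le\bigl(-(b-c|\xb|)+(b-c|\hxb|)\bigr)|p_n|\le c|p||p_n|,
\]
while $\ip{p-p_n}{\dot p}\le W^2\tau$. Hence $q(t):=\max_{[0,t]}|p|^2$ satisfies $q(t)\le2W^2T\tau+2c\int_0^tq(s)\,ds$. A second use of Gronwall's inequality gives $q(T)\le2W^2T\tau e^{2cT}$. \pfbox

\end{document}
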